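\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Leverage Score Sampling for the Minimum Volume Covering Ellipsoid Problem: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Minimum Volume Covering Ellipsoid (MVCE) of $n$ points in $d$ dimensions can be approximated by keeping only the $s$ points of highest leverage, where the discarded leverage scores sum to less than $\varepsilon$. The main theorem of Harris et al.\ (2024) bounds the resulting optimality gap by $d\log\frac{1}{1-\varepsilon}$. We show that this theorem is false as stated, and prove a corrected version using one trace inequality. The claimed bound holds when the scores follow an exact power law. For arbitrary data, it holds if $\lfloor(1+\varepsilon)s\rfloor$ points are kept, and the gap is zero if $\lfloor s/(1-\varepsilon)\rfloor$ points are kept. We also find the exact worst case gap for the original sample, which determines all $d$ and $\varepsilon$ for which the original statement is true.
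\end{abstract}

\section{Introduction}\label{sec:intro}
The Minimum Volume Covering Ellipsoid (MVCE) problem asks for the smallest ellipsoid containing a finite set of points. It is used in statistics, control and computational geometry, and its dual is the D-optimal design problem \cite{titterington,todd}. Solution methods include first order algorithms \cite{khachiyan,kumar} and algorithms built on repeated leverage score computations \cite{cohen,lazy,li}. Their cost grows with the number of points, so it is useful to remove points that cannot affect the answer \cite{harman}, or to start from a batch of points with high leverage \cite{batch}.

Harris, Eshragh, Lamichhane, Shaw-Carmody and Stojanovski \cite{harris} proposed solving the problem just once, on the $s$ points of highest leverage. Following Papailiopoulos et al.\ \cite{papailiopoulos}, they take the least $s$ for which the remaining scores sum to less than $\varepsilon\in(0,1)$. Write $g^*$ and $g_s^*$ for the optimal log determinants of the full and sampled design problems in dimension $d$. Their main result is the following.

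\begin{claim}[\cite{harris}, Theorem 6.1]\label{claim}
If some optimal design for the full problem gives positive weight to all $s$ sampled points, then $g^*-g_s^*<d\log\frac{1}{1-\varepsilon}$. Otherwise, $g^*-g_s^*<d\log\frac{1+\delta}{1-\varepsilon}$ for arbitrarily small $\delta>0$.
\end{claim}

\emph{Both cases of Claim \ref{claim} are false}, so it has no proof in this generality. However, a small change to either the hypothesis or the sample size makes it true, and the proof then takes a few lines. We know of no earlier correction, and of no argument for the claim other than that in \cite{harris}.

Sections \ref{sec:mvce} and \ref{sec:lev} set up the problem and the sampling rule. Section \ref{sec:approach} describes the idea of the proof and its origins. We treat the initial and final optimality gaps in Sections \ref{sec:initial} and \ref{sec:final}, give the counterexamples in Section \ref{sec:examples}, and conclude in Section \ref{sec:conclusion}. Appendix \ref{app:duality} recalls the proof of duality, and Appendix \ref{app:worst} contains the worst case analysis.

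\subsection{Contributions}
Theorem \ref{thm:final} proves the stronger of the two bounds in Claim \ref{claim}, with no condition on the optimal design, in two settings. The first is the original sample, under the power law that \cite{harris} uses for its complexity results. The second is arbitrary data, with at most $\varepsilon s$ extra points. With at most $\varepsilon s/(1-\varepsilon)$ extra points, the same argument gives the MVCE exactly.

For the original sample and arbitrary data, Theorem \ref{thm:worst} gives the best possible bound in terms of $d$ and $\varepsilon$. In every dimension $d\ge2$, it shows that Claim \ref{claim} is true for $\varepsilon\ge1/2$ and false for $\varepsilon\le1/4$. The bound on the initial gap \cite[Theorem 5.1]{harris} is correct, and we give a shorter proof of a stronger bound. No result of \cite{harris} is assumed.

\subsection{Limitations}
As in the theorems of \cite{harris}, we work with centred ellipsoids and data of full rank. We do not bound $s$, which can be close to $n$ when the scores are nearly uniform. Our counterexamples are specially constructed, and do not conflict with the experiments in \cite{harris}.

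\paragraph{Notation.}
Vectors and matrices are set in bold, and $\bm e_i$ is the $i$th coordinate vector. For symmetric matrices, $\bm A\succeq\bm B$ means that $\bm A-\bm B$ is positive semidefinite, and $\bm A\succ\bm B$ that it is positive definite. Logarithms are natural, with $\log0=-\infty$.

\section{The minimum volume covering ellipsoid problem}\label{sec:mvce}
Let $\bm X\in\mathbb R^{n\times d}$ have rank $d$ and rows $\bm x_1^\intercal,\dots,\bm x_n^\intercal$. We say that $\bm Q\succ\bm0$ \emph{covers} a point $\bm x$ if $\bm x^\intercal\bm Q\bm x\le d$. The covered points form an ellipsoid, whose volume is proportional to $(\det\bm Q)^{-1/2}$. The MVCE problem is to minimise $-\log\det\bm Q$ over all $\bm Q$ that cover the data.

A \emph{design} on the first $m$ points is a vector $\bm u\in\mathbb R^m$ of nonnegative weights with sum one. The D-optimal design problem on these points has objective and optimal value
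\[
g_m(\bm u):=\log\det\Big(\sum_{i=1}^m u_i\bm x_i\bm x_i^\intercal\Big),
\qquad g_m^*:=\max_{\bm u}g_m(\bm u).
\]
We write $g^*:=g_n^*$, so that $g_m^*\le g^*$. All we need about these problems is their classical duality.

\begin{proposition}[\cite{kiefer,titterington}; see \cite{todd}, Chapter 2]\label{prop:duality}
If $\bm x_1,\dots,\bm x_m$ span $\mathbb R^d$, then
\[
g_m^*=\min\{-\log\det\bm Q \,:\, \bm Q\text{ covers }\bm x_1,\dots,\bm x_m\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:duality}.
\end{proof}

\section{Sampling using leverage scores}\label{sec:lev}
The leverage score of $\bm x_i$ is $\ell_i:=\bm x_i^\intercal(\bm X^\intercal\bm X)^{-1}\bm x_i$. Applying an invertible matrix $\bm B$ to all the points preserves the scores, and adds $2\log|\det\bm B|$ to every objective value. It therefore preserves every optimality gap. Taking $\bm B=(\bm X^\intercal\bm X)^{-1/2}$, we assume from now on, except in Section \ref{sec:examples}, that
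\[
\bm X^\intercal\bm X=\bm I.
\]
Then $\ell_i=\|\bm x_i\|^2\le1$ and $\sum_i\ell_i=d$.

\subsection{Deterministic sampling}
Order the points so that $\ell_1\ge\dots\ge\ell_n$. Algorithm 1 of \cite{harris} keeps the first $s$ points, where $s$ is the least index with $\ell_1+\dots+\ell_s>d-\varepsilon$. Equivalently,
\begin{equation}\label{eq:rule}
t<\varepsilon\le t+\ell_s,\qquad\text{where}\quad t:=\sum_{i>s}\ell_i.
\end{equation}
The matrix $\bm T:=\sum_{i>s}\bm x_i\bm x_i^\intercal$ is positive semidefinite with trace $t$. Hence
\begin{equation}\label{eq:embed}
\bm A:=\sum_{i\le s}\bm x_i\bm x_i^\intercal=\bm I-\bm T\succeq(1-t)\bm I.
\end{equation}
This is the known subspace embedding property of the sample \cite{papailiopoulos,mccurdy,harris}. In particular, the sample spans $\mathbb R^d$.

To bound $s$, the authors of \cite{harris} invoke the \emph{power law} of \cite[Theorem 3]{papailiopoulos}, namely
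\begin{equation}\label{eq:power}
\ell_i=\ell_1/i^{1+\eta}\quad(i=1,\dots,n),\qquad\text{for some }\eta>0.
\end{equation}
It is not used in their statement or proof of Claim \ref{claim}. It is a strong assumption, since summing over $i$ gives $d\le1+1/\eta$.

\section{Our approach}\label{sec:approach}
We start from the optimal ellipsoid of the sample, and ask how far it must be dilated to cover the discarded points. Adding up the constraints of the first $s$ points bounds the trace of its matrix, and this shows that it already covers every point of score at most $(1-t)/s$. So the gap is controlled by the \emph{largest} discarded score. Rule \eqref{eq:rule} controls only the \emph{sum} of the discarded scores, but keeping a few more points turns a bound on the sum into a bound on the largest.

\subsection{Comparison with earlier work}
The argument in \cite{harris} starts instead from an optimal design for the full data, and restricts it to the sample. It uses a rank one update formula for leverage scores, a row by row rescaling, a splitting of weights, and a second case based on Frank--Wolfe iterates. We need none of these steps.

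The ingredients of our proof are familiar. Summing covering constraints to bound a trace is a step in the screening rule of Harman and Pronzato \cite{harman}. Woodruff and Yasuda \cite[Section 1.2.2]{streaming} control a discarded row through its leverage relative to $s$ stored rows, losing a factor $\sqrt s$ between the $2$-norm and the maximum norm; our inequality \eqref{eq:cover} is a version of that estimate for ellipsoids. Dilating an almost feasible ellipsoid is also standard \cite[Proposition 2.9]{todd}. What we add is their combination with rule \eqref{eq:rule}, the counterexamples, and the worst case analysis. Our examples consist of vertices of a box and points on its axes, as does the example in \cite[Theorem 3]{harman}.

\section{Initial optimality gap}\label{sec:initial}
Let $\bm u_0$ be the uniform design on the sample. The matrix $d\bm I$ covers all the data, so $g^*\le-d\log d$. Next, recall that
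\begin{equation}\label{eq:product}
\prod_i(1-c_i)\ge1-\sum_ic_i\qquad\text{for }c_i\in[0,1].
\end{equation}
Applied to the eigenvalues of $\bm T$, this gives $\det\bm A\ge1-t>1-\varepsilon$. Since $g_s(\bm u_0)=\log\det\bm A-d\log s$, we have proved the following. Its last expression is the bound of \cite[Theorem 5.1]{harris}.

\begin{theorem}\label{thm:initial}
Let $\varepsilon\in(0,1)$, and choose $s$ by \eqref{eq:rule}. Then
\[
g^*-g_s(\bm u_0)<d\log\frac sd+\log\frac1{1-\varepsilon}\le d\log\frac{s}{1-\varepsilon}.
\]
\end{theorem}

\section{Final optimality gap}\label{sec:final}
Suppose that we keep the first $m\ge s$ points. (If $m\ge n$, we keep everything, and set $g_m^*=g^*$ and $\ell_{m+1}=0$.) Let $\bm Q$ cover these points, with $-\log\det\bm Q=g_m^*$. By \eqref{eq:embed},
\begin{equation}\label{eq:trace}
(1-t)\tr\bm Q\le\tr(\bm Q\bm A)=\sum_{i\le s}\bm x_i^\intercal\bm Q\bm x_i\le sd.
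\end{equation}
Therefore, for every $j>m$,
\begin{equation}\label{eq:cover}
\bm x_j^\intercal\bm Q\bm x_j\le\|\bm x_j\|^2\tr\bm Q\le\rho d,
\qquad\text{where}\quad\rho:=\max\Big\{1,\frac{s\ell_{m+1}}{1-t}\Big\}.
\end{equation}
So $\bm Q/\rho$ covers all the data, and Proposition \ref{prop:duality} gives
\begin{equation}\label{eq:gap}
g^*-g_m^*\le d\log\rho.
\end{equation}

\begin{theorem}\label{thm:final}
Let $\varepsilon\in(0,1)$, and choose $s$ by \eqref{eq:rule}. Then
\[
g^*-g_m^*<d\log\frac1{1-\varepsilon}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $m=s$, and the scores satisfy the power law \eqref{eq:power}, or merely $\ell_{s+1}\le1/s$;
\item[(b)] $m=\lfloor(1+\varepsilon)s\rfloor$, and the scores are arbitrary.
\end{enumerate}
Moreover, if $m=\lfloor s/(1-\varepsilon)\rfloor$, then $g_m^*=g^*$, and the MVCE of the first $m$ points is the MVCE of all the data.
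\end{theorem}
\begin{proof}
By \eqref{eq:gap} and $t<\varepsilon$, the displayed bound holds whenever $s\ell_{m+1}\le1$. This proves (a), since \eqref{eq:power} implies $\ell_{s+1}\le1/s$. For the other statements, the ordering of the scores gives
\[
(m+1-s)\,\ell_{m+1}\le t<\varepsilon.
\]
In (b) we have $m+1-s>\varepsilon s$, so $s\ell_{m+1}<1$. In the last statement we have $m+1-s>\varepsilon s/(1-\varepsilon)$, so $s\ell_{m+1}<1-\varepsilon$. Then $\rho=1$, and $\bm Q$ itself covers all the data.
\end{proof}

Thus, if the power law is read as a standing hypothesis of \cite{harris}, part (a) proves Claim \ref{claim} in full and removes $\delta$. Without that hypothesis, part (b) recovers the bound using fewer than $2s$ points.

Exact scores are not needed for (b) or for the last statement. Given any estimates $w_i\ge\ell_i$, sort the points by decreasing $w_i$, and choose $s$ with $t:=\sum_{i>s}w_i<\varepsilon$. Then $\tr\bm T\le t$, so \eqref{eq:embed} still holds, and the proof goes through with $w_{m+1}$ in place of $\ell_{m+1}$.

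\subsection{The original sample with arbitrary scores}
It remains to see what is true when neither the hypothesis nor the sample is changed. For $d=1$, the longest point is kept and the gap is zero. For $d\ge2$, define
\[
F_d(\varepsilon):=\log\frac1{1-\varepsilon}+\max_{k\in\{1,\dots,d-1\}}k\log\frac{d-\varepsilon}{k}.
\]

\begin{theorem}\label{thm:worst}
Let $d\ge2$ and $\varepsilon\in(0,1)$, and choose $s$ by \eqref{eq:rule}. Then
\[
g^*-g_s^*<F_d(\varepsilon).
\]
The supremum of $g^*-g_s^*$, over all $n$ and all $\bm X\in\mathbb R^{n\times d}$ of rank $d$, equals $F_d(\varepsilon)$.
\end{theorem}
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

As $\varepsilon\to0$, the worst case gap tends to $\max_kk\log(d/k)$. This is at least $\log2$, and is asymptotic to $d/\mathrm e$ for large $d$.

\begin{corollary}\label{cor:range}
Let $d\ge2$. Claim \ref{claim} holds for all data in dimension $d$ if and only if $F_d(\varepsilon)\le d\log\frac1{1-\varepsilon}$. This condition holds for $\varepsilon\ge1/2$, and fails for $\varepsilon\le1/4$.
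\end{corollary}
\begin{proof}
See Appendix \ref{app:range}.
\end{proof}

\section{Counterexamples}\label{sec:examples}
We give one example for each case of Claim \ref{claim}. To keep the arithmetic simple, we do not normalise $\bm X^\intercal\bm X$.

\subsection{Some sampled points have zero weight}
Take $d=2$, $\varepsilon=1/10$, and the following $22$ points, for which $\bm X^\intercal\bm X=\diag(196,24)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Point & Copies & Score of each copy\\
\midrule
$(0,2)$ & $1$ & $196/1176$\\
$(3,1)$ and $(3,-1)$ & $10$ each & $103/1176$\\
$(4,0)$ & $1$ & $96/1176$\\
\bottomrule
\end{tabular}
\end{center}
Since $96/1176<\varepsilon\le199/1176$, rule \eqref{eq:rule} discards only $(4,0)$.

The design with weight $1/2$ on each of $(4,0)$ and $(0,2)$ has determinant $16$, and $\bm Q=\diag(1/8,1/2)$ covers all the data. So $g^*=\log16$. Any optimal design has a matrix $\bm M=\sum_iu_i\bm x_i\bm x_i^\intercal$ with $\det(\bm Q\bm M)=1$, and hence $\sum_iu_i\bm x_i^\intercal\bm Q\bm x_i=\tr(\bm Q\bm M)\ge2$. It must therefore give zero weight to $(3,\pm1)$, where $\bm x^\intercal\bm Q\bm x=13/8$. Thus the second case of Claim \ref{claim} applies.

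However, $\diag(1/6,1/2)$ covers the sample, so $g_s^*\le\log12$. For every $\delta\in(0,0.03]$,
\[
g^*-g_s^*\ge\log\frac43>2\log\frac{1+\delta}{1-\varepsilon}.
\]
The repeated points are not essential. The scores and optimal values are continuous in the data, so Claim \ref{claim} still fails after any sufficiently small perturbation.

\subsection{All sampled points have positive weight}\label{sec:positive}
Take $d=3$ and $\varepsilon=4/N$, where $N\ge200$ is a multiple of $4$. The data consist of $N/4$ copies of each of the four points $(4,\pm3,\pm1)$, together with $\bm y=(0,0,\sqrt{26})$ and $\bm z=(0,\sqrt{26},0)$. Then $\bm X^\intercal\bm X=\diag(16N,\,9N+26,\,N+26)$. The scores of $\bm z$, of $\bm y$, and of each other point are, respectively,
\[
t=\frac{26}{9N+26},\qquad\frac{26}{N+26},\qquad\frac1N+\frac9{9N+26}+\frac1{N+26}.
\]
The first is strictly the smallest, because $\frac1N+\frac1{N+26}\ge\frac2{N+13}>\frac{17}{9N+26}$ for $N>169$. Since $t<\varepsilon\le2t$, rule \eqref{eq:rule} discards only $\bm z$.

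Let $\bm u^*$ put weight $15/48$ on $\bm y$, put weight $7/48$ on $\bm z$, and share $26/48$ equally among the other points. Its matrix is $\frac{26}3\bm I$. Every point has squared length $26$, so $\frac3{26}\bm I$ covers the data. Hence $\bm u^*$ is optimal and $g^*=3\log\frac{26}3$. All its weights are positive, so the first case of Claim \ref{claim} applies.

However, $\frac3{26}\diag\big(\frac{25}{32},\frac{25}{18},1\big)$ covers the sample. Therefore
\[
g^*-g_s^*\ge\log\frac{625}{576}>0.08,
\qquad\text{while}\qquad
3\log\frac1{1-\varepsilon}\le3\log\frac{50}{49}<0.061.
\]

\subsection{The step that fails}
Proposition D.2 of \cite{harris} asserts that multiplying each row $\bm x_i^\intercal$ by $\sqrt{u_i^*}$ cannot increase the total score of the discarded rows. In Section \ref{sec:positive}, it raises the score of $\bm z$ from less than $0.015$ to $3\cdot\frac7{48}=\frac7{16}$. The proof of that proposition assumes that no discarded weight exceeds a sampled weight, and justifies this by splitting a weight among several copies of its row. Splitting preserves $\sum_iu_i^*\bm x_i\bm x_i^\intercal$, but it adds rows to $\bm X$. The discarded scores of the enlarged matrix need not sum to less than $\varepsilon$.

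\section{Conclusion}\label{sec:conclusion}
Discarding a small total leverage does not, on its own, guarantee a small optimality gap for the MVCE problem. The method of \cite{harris} is nevertheless easy to repair. A trace inequality shows that enlarging the sample by a factor $1+\varepsilon$ gives the intended bound, and that enlarging it by a factor $1/(1-\varepsilon)$ gives the exact ellipsoid. These results do not explain why far smaller samples suffice for the Gaussian data in \cite{harris}, which would be worth a separate probabilistic analysis.

\appendix
\section{Proof of Proposition \ref{prop:duality}}\label{app:duality}
We include the standard argument. Let $\bm u$ be an optimal design, which exists by compactness, and let $\bm M=\sum_{i\le m}u_i\bm x_i\bm x_i^\intercal$. Since the points span, $\bm M\succ\bm0$. If $\bm Q$ covers the points, then the arithmetic--geometric mean inequality for the positive eigenvalues of $\bm Q\bm M$ gives
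\[
\det(\bm Q\bm M)^{1/d}\le\frac1d\tr(\bm Q\bm M)=\frac1d\sum_{i\le m}u_i\bm x_i^\intercal\bm Q\bm x_i\le1.
\]
Thus $g_m^*\le-\log\det\bm Q$. Conversely, for $i\le m$, the derivative of $\log\det\big((1-h)\bm M+h\bm x_i\bm x_i^\intercal\big)$ at $h=0$ is $\bm x_i^\intercal\bm M^{-1}\bm x_i-d$. By optimality, this is at most zero. So $\bm Q=\bm M^{-1}$ covers the points, and attains equality. \qed

\section{Worst case optimality gap}\label{app:worst}
\subsection{Proof of the upper bound in Theorem \ref{thm:worst}}\label{app:upper}
Instead of dilating the whole ellipsoid, we lengthen only its short axes. Let $\bm Q$ be optimal for the first $s$ points. By \eqref{eq:rule}, $\ell_s>0$. After a rotation, we may write $\bm Q=(d/\ell_s)\diag(p_1,\dots,p_d)$. Define
\[
\bm Q':=\frac d{\ell_s}\diag\big(\min\{p_1,1\},\dots,\min\{p_d,1\}\big).
\]
This covers the sample because $\bm Q'\preceq\bm Q$, and covers the other points because $\bm Q'\preceq(d/\ell_s)\bm I$. With $K:=\{i:p_i>1\}$ and $k:=|K|$, we obtain
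\[
g^*-g_s^*\le\log\prod_{i\in K}p_i.
\]
If $k=0$ we are done, since $F_d(\varepsilon)>0$. Otherwise, \eqref{eq:trace} and the ordering of the scores give
\[
\sum_{i=1}^dp_i\bm A_{ii}=\frac{\ell_s}d\tr(\bm Q\bm A)\le s\ell_s\le d-t=\sum_{i=1}^d\bm A_{ii}.
\]
Every $\bm A_{ii}$ is positive, so $k\le d-1$. The arithmetic--geometric mean inequality and \eqref{eq:product} give, respectively,
\[
\prod_{i\in K}p_i\bm A_{ii}\le\Big(\frac{d-t}k\Big)^k,
\qquad
\prod_{i\in K}\bm A_{ii}=\prod_{i\in K}(1-\bm T_{ii})\ge1-t.
\]
Hence
\[
g^*-g_s^*\le\log\frac1{1-t}+k\log\frac{d-t}k.
\]
The right side is strictly increasing in $t\in[0,1)$, as its derivative is $\frac1{1-t}-\frac k{d-t}$ and $k<d-t$. Since $t<\varepsilon$, it is less than $F_d(\varepsilon)$. \qed

\subsection{Proof of sharpness in Theorem \ref{thm:worst}}\label{app:lower}
Fix $k\in\{1,\dots,d-1\}$. Let $N$ be a large multiple of $2^d$, and put
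\[
h:=N^{-1/2},\qquad\beta:=\frac{d-\varepsilon-dh}N.
\]
Let $q$ be the largest integer with $q\beta<\varepsilon$. We take $N$ large enough that $dh<1$, $\beta>0$ and $q\ge k$. Define numbers in $(0,1)$ by
\[
a_1:=1-(q-k+1)\beta,\qquad a_i:=1-\beta\ \ (2\le i\le k),\qquad a_i:=1-h\ \ (k<i\le d).
\]
The data consist of three groups:
\begin{enumerate}
\item the $d-k$ points $\sqrt h\,\bm e_i$ with $i>k$;
\item $N$ points $\big(\pm\sqrt{a_1/N},\dots,\pm\sqrt{a_d/N}\big)$, with all sign patterns used equally often;
\item $q$ points, namely $q-k+1$ copies of $\sqrt\beta\,\bm e_1$ and one copy of $\sqrt\beta\,\bm e_i$ for each $2\le i\le k$.
\end{enumerate}
The choice of the $a_i$ makes $\bm X^\intercal\bm X=\bm I$. So the scores in the three groups are $h$, $\tau$ and $\beta$, where
\[
\tau:=\frac1N\sum_ia_i=\frac{d-q\beta-(d-k)h}N,
\qquad\text{and}\qquad h>\frac dN>\tau>\beta.
\]
Since $q\beta<\varepsilon\le(q+1)\beta<q\beta+\tau$, rule \eqref{eq:rule} discards exactly the third group.

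The uniform design on the $d$ distinct points of the first and third groups shows that
\[
g^*\ge\log\big(d^{-d}\beta^kh^{d-k}\big).
\]
To bound $g_s^*$, take the diagonal matrix $\bm Q$ with
\[
\bm Q_{ii}=\frac{dN(1-dh)}{ka_i}\ \ (i\le k),\qquad\bm Q_{ii}=\frac dh\ \ (i>k).
\]
On the first group, $\bm x^\intercal\bm Q\bm x=d$. On the second, using $1/(Nh)=h$, we have
\[
\bm x^\intercal\bm Q\bm x=d(1-dh)+dh\sum_{i>k}a_i\le d.
\]
So $\bm Q$ covers the sample, and $g_s^*\le-\log\det\bm Q$. Combining the two estimates,
\[
g^*-g_s^*\ge k\log\frac{N\beta(1-dh)}k-\sum_{i\le k}\log a_i.
\]
As $N\to\infty$, we have $h\to0$, $N\beta\to d-\varepsilon$, $a_1\to1-\varepsilon$, and $a_i\to1$ for $i\ge2$. The right side therefore tends to $k\log\frac{d-\varepsilon}k+\log\frac1{1-\varepsilon}$. Maximising over $k$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:range}}\label{app:range}
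Either case of Claim \ref{claim} implies $g^*-g_s^*\le d\log\frac1{1-\varepsilon}$, and the strict form of this inequality implies both cases. The equivalence now follows from Theorem \ref{thm:worst}. Writing $G:=\max_kk\log\frac{d-\varepsilon}k$, the condition becomes
\[
G\le(d-1)\log\frac1{1-\varepsilon}.
\]
If $\varepsilon\ge1/2$, then $\log x\le x/\mathrm e$ gives
\[
G\le\frac{d-1/2}{\mathrm e}\le\frac{3(d-1)}{2\mathrm e}<(d-1)\log2,
\]
so the condition holds. Now let $\varepsilon\le1/4$. For $d=2$, we have $G\ge\log\frac74>\log\frac43$. For $d\ge3$, the choice $k=\lfloor d/2\rfloor$ gives
\[
G\ge\frac{d-1}2\log\frac{11}6>(d-1)\log\frac43.
\]
In both cases the condition fails. \qed

\end{document}
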